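\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}

\title{How Close to Convex Must a Function Be\\ for Gradient Descent to Be Beaten?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complexity of finding a point with gradient norm at most $\epsilon$ when an $L$-smooth function with initial gap $\Delta$ lies within uniform distance $\rho$ of an unknown convex function. Gradient descent needs $\cO(\kappa)$ queries, where $\kappa=L\Delta/\epsilon^2$, while $\cO(\sqrt\kappa)$ queries suffice if $\rho=0$. We determine, up to a constant factor, the value of $\rho$ at which the benefit of convexity disappears: it is $(\epsilon^2/L)\ln^2\kappa$. Above this level every randomized method needs $\Omega(\kappa)$ queries. Thus a perturbation no larger than the decrease guaranteed by $\cO(\ln^2\kappa)$ gradient steps can make a convex problem as hard as a general nonconvex one. Below this level, a method that extrapolates between local searches needs only $o(\kappa)$ queries, without knowing $\rho$ or $\Delta$. We also show that the convex complexity $\cO(\sqrt\kappa)$ persists up to $\rho$ of order $\epsilon^2/(L\ln^2\kappa)$, so that the entire passage from convex to nonconvex behavior takes place in a polylogarithmic window. The lower bound and the extrapolation method extend to H\"older continuous gradients, the former with a polylogarithmic loss.
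\end{abstract}

\noindent{\bf keywords} nonconvex optimization, approximately convex functions, oracle complexity, lower bounds, accelerated gradient methods

\noindent{\bf AMS subject classification:} 90C26, 90C60, 90C25, 68Q25

\section{Introduction}

This paper concerns the unconstrained problem
\begin{equation}\label{NLP}
f^*:=\inf_{x\in\R^n}f(x),
\end{equation}
where $f(0)-f^*\le\Delta$ and
\begin{equation}\label{smooth}
\|f'(y)-f'(x)\|\le L\|y-x\|\qquad\forall x,y\in\R^n .
\end{equation}
The function $f$ need not be convex, but we suppose that there are a convex function $g$ and a number $\rho\ge0$ with
\begin{equation}\label{near}
g(x)\le f(x)\le g(x)+\rho\qquad\forall x\in\R^n .
\end{equation}
Let $\cF(L,\Delta,\rho)$ be the class of these functions, in all dimensions. A query at $x$ returns $f(x)$ and $f'(x)$, and no access to $g$ is given. The task is to query an $\epsilon$-stationary point, that is, a point with $\|f'(x)\|\le\epsilon$. By scaling, its complexity depends only on
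\begin{equation}\label{params}
\kappa:=\frac{L\Delta}{\epsilon^2}\qquad\mbox{and}\qquad\mu:=\frac{L\rho}{\epsilon^2}.
\end{equation}
We assume throughout that $\kappa\ge2$.

The two extreme cases are settled. Without \eqref{near}, gradient descent takes $\cO(\kappa)$ queries, and Carmon, Duchi, Hinder and Sidford \cite{CDHS1} proved that no randomized method does better. For $\rho=0$, the method of Kim and Fessler \cite{KF} takes $\cO(\sqrt\kappa)$ queries, which is optimal among deterministic methods \cite{CDHS2}. Ghadimi, Lan and Zhang \cite{GLZ} showed how to serve convex and nonconvex problems with one algorithm. They attach a local search to an accelerated scheme and keep the better point, obtaining the rate of gradient descent in general and the optimal rate in function value for convex $f$.

In \cite{GLZ} smoothness varies on a continuous scale, whereas convexity is either present or absent. However, that work is motivated by objectives in between, and two of its features suggest the model \eqref{near}.
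\begin{itemize}
\item Both of its test objectives, least squares with a smoothed SCAD penalty and the sigmoid loss with a quadratic penalty, are sums of a convex function and a \emph{bounded} one.
\item Its methods are meant for black-box objectives, where such a decomposition may exist without being visible.
\end{itemize}
This raises the question that we answer here: how small must $\rho$ be before a black-box method can gain anything from \eqref{near}?

The best understood intermediate notion is weak convexity. If $f+\frac l2\|\cdot\|^2$ is convex, then $\cO(\kappa\sqrt{l/L}+\sqrt\kappa)$ queries suffice, up to logarithmic factors \cite{CDHS3,LOZ}. This bound does not help with \eqref{near}, which allows $l=L$ for every $\rho>0$. Uniform measures of nonconvexity appear in the duality estimates of Aubin and Ekeland \cite{AE}. Their algorithmic study \cite{BLNR,RL} has concentrated on global minimization from function values, with tolerances that depend on the dimension. Accelerated methods with inexact oracles \cite{dA,DGN} can be applied under \eqref{near}, but their guarantees end at an error floor, while stationary points of $f$ can be computed to any accuracy. On the side of lower bounds, the result of \cite{CDHS1} has recently been complemented by sharp bounds for higher-order smoothness \cite{Zhou}, for nonsmooth functions \cite{Kor}, and for Lipschitz or H\"older gradients in fixed dimension \cite{ZLS}. We know of no such bound that controls $\rho$. The basic chain of \cite{CDHS1}, for example, is a bounded function, so its convex minorants are constant and its $\rho$ is at least its initial gap.

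One might expect an interpolating bound such as $\sqrt\kappa+\mu$ or $\sqrt{\kappa(1+\mu)}$. Our results show that the transition is far more abrupt.

First, we prove that $\Omega(\kappa)$ queries are necessary, even with randomization, as soon as $\mu\ge C\ln^2\kappa$ for an absolute constant $C$. This is our main result. It obtains the lower bound of \cite{CDHS1}, with no logarithmic loss, on functions whose distance from convexity tends to zero almost as fast as $\epsilon^2$.

Second, we show that $\ln^2\kappa$ is the exact order of the threshold. We give a deterministic method, with inputs $L$ and $\epsilon$ only, whose complexity is
\begin{equation}\label{intro_upper}
\cO\left(\kappa^{1-c/\sqrt{1+\mu}}\right)
\end{equation}
for an absolute constant $c>0$. This is $o(\kappa)$ whenever $\kappa\to\infty$ and $\mu=o(\ln^2\kappa)$.

Third, we obtain the bound $\cO(\kappa^{1/2+46\sqrt\mu})$, which has the convex order when $\mu=\cO(1/\ln^2\kappa)$.

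Section~\ref{sec_lower} contains the lower bound. Section~\ref{sec_ELS} establishes \eqref{intro_upper} and treats H\"older continuous gradients, and Section~\ref{sec_ball} deals with small $\mu$. The questions that remain open are stated in Section~\ref{sec_concl}.

{\bf Notation.} The norm is Euclidean, $\cB(p,r)$ is the closed ball with center $p$ and radius $r$, and $t_+=\max\{t,0\}$. In Section~\ref{sec_lower}, $x_i$ is the $i$th coordinate of $x$, $e_i$ is the $i$th unit vector, and $x_{\le k}$ and $x_{>k}$ are obtained from $x$ by setting the other coordinates to zero. In later sections subscripts count iterations. We will often use the following consequence of \eqref{smooth}:
\begin{equation}\label{quad}
|f(y)-f(x)-\langle f'(x),y-x\rangle|\le\tfrac L2\|y-x\|^2 .
\end{equation}

\section{Lower complexity bound for nearly convex problems}\label{sec_lower}

The hard instance is built in three steps. We begin with a convex function that has gap $\cO(N)$ and whose gradient stays large until $N$ coordinates have been used. Its gradients expose all coordinates at once, as acceleration would otherwise be impossible, but their norm is only $\cO(\ln N)$. Next, we conceal the unused coordinates by moving the argument a distance $\cO(\ln N)$, which changes the values by $\cO(\ln^2N)$. Last, we rotate the function at random.

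Chains that reveal one coordinate per query, and their random rotation, are standard \cite{WS,CDHS1}, and gates driven by the norm of a tail were used by Arjevani et al.\ \cite{ACD}. What is new is the convex chain and a gating that stays uniformly close to it.

\subsection{A convex chain with small gradients}

Fix $N\ge1$ and let $\Lambda:=\sum_{j=1}^N1/j$, so that $1\le\Lambda\le1+\ln N$. For $1\le l,k\le N$ define nonnegative vectors in $\R^N$ by
\[
a^l:=e_l+\sum_{i\le l}\frac{e_i}{\sqrt{\Lambda(l-i+1)}},\qquad
h^k:=\sum_{i>k}\min\left\{1,\sqrt{\frac{\Lambda}{i-k}}\right\}e_i .
\]
The next estimate reflects the classical fact that the triangular matrix of ones factors through Hilbert space with logarithmic norm \cite{KP}.

\begin{lemma}\label{lem_vec}
We have $\|a^l\|\le2$ and $\|h^k\|\le\Lambda$. Moreover, $\langle a^l,h^k\rangle\ge1$ whenever $l>k$.
\end{lemma}

\begin{proof}
The norm bounds follow from the definition of $\Lambda$. Put $j=l-k$. If $j\le\Lambda$, then $h^k_l=1$ and $a^l_l\ge1$. If $j>\Lambda$, each of the $j$ indices $k<i\le l$ satisfies $h^k_i\ge\sqrt{\Lambda/j}$ and $a^l_i\ge1/\sqrt{\Lambda j}$.
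\end{proof}

Let $S:=\{s\in[0,1]^N:\|s\|\le6\Lambda\}$ and
\begin{equation}\label{def_g}
\bar g(y):=\max_{s\in S}\Big\{-\langle s,y\rangle-\tfrac12\|s\|^2-3\sum_{l=1}^N\big(1-\langle a^l,s\rangle\big)_+\Big\}.
\end{equation}
The maximand is $1$-strongly concave. Hence the maximizer $s(y)$ is unique and $1$-Lipschitz in $y$, and $\bar g$ is convex with $\bar g'(y)=-s(y)$. Clearly $\bar g(0)\le0$, and taking $s=0$ gives $\bar g\ge-3N$.

\begin{lemma}\label{lem_chain}
If $1\le k\le N$, $y_k\le2$ and $\|y_{>k}\|\le2\Lambda$, then $\|s(y)_{\le k}\|\ge1/2$.
\end{lemma}

\begin{proof}
Write $s=s(y)$ and suppose that $\|s_{\le k}\|<1/2$. Then $s_{\le k}+h^k\in S$. Substituting this vector for $s$ in \eqref{def_g} does not change the summands with $l\le k$, and by Lemma~\ref{lem_vec} it makes those with $l>k$ vanish. The optimality of $s$ therefore gives
\[
\langle s_{>k},y_{>k}\rangle+\tfrac12\|s_{>k}\|^2\le\langle h^k,y_{>k}\rangle+\tfrac12\|h^k\|^2,
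\]
that is, $\|s_{>k}+y_{>k}\|\le\|h^k+y_{>k}\|\le3\Lambda$. It follows that $\|s\|<5\Lambda+1/2<6\Lambda$. Since also $s_k<1/2$, the point $s+te_k$ lies in $S$ for small $t>0$. Now $\langle a^k,s\rangle\le2\|s_{\le k}\|<1$, $a^k_k\ge1$, and all $a^l$ are nonnegative. Thus the derivative of the maximand in the direction $e_k$ is at least $-y_k-s_k+3>0$, a contradiction.
\end{proof}

\subsection{Concealing the unused coordinates}

Let $\tau:=1/(100\sqrt N)$. Let $q$ be the even $C^2$ function that vanishes on $[-\tau,\tau]$ and whose second derivative rises linearly from $0$ to $2$ on $[\tau,2\tau]$ and equals $2$ afterwards. Then
\begin{equation}\label{q_prop}
0\le q''\le2,\qquad q'(t)^2\le4q(t),\qquad|t|\le\sqrt{q(t)}+2\tau .
\end{equation}
For $t\ge0$ let $\phi(t):=1-(1-t)_+^3$. This function is $C^2$, with $\phi(0)=0$, $\phi=1$ on $[1,\infty)$, $0\le\phi'\le3$ and $|\phi''|\le6$. With the convention $x_0:=2$, define for $1\le i\le N$
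\begin{equation}\label{def_psi}
P_i(x):=q(x_{i-1})+2500\,q(x_i)+\frac1{\Lambda^2}\sum_{j\ge i}q(x_j),\qquad
\psi_i(x):=x_i\,\phi(P_i(x)),
\end{equation}
and set $\bar f:=\bar g\circ\psi$. The first term of $P_i$ lets a coordinate unlock its successor. The second limits the effect of the gate on the gradient, and the third ensures that only a tail of norm $\cO(\Lambda)$ is altered.

\begin{lemma}\label{lem_f}
Let $G:=2000\Lambda$. The function $\bar f$ has the following properties.
\begin{itemize}
\item[a)] $\bar f(0)\le0$, $\bar f\ge-3N$, and $|\bar f-\bar g|\le12\Lambda^2$ on $\R^N$.
\item[b)] $\|\bar f'(x)\|\ge1/4$ whenever $x_N\le2$.
\item[c)] $\|\bar f'\|\le G$, and $\bar f'$ is Lipschitz continuous with constant $1.8\cdot10^5$.
\item[d)] There is $B>0$, depending only on $N$, such that $\langle\bar f'(x),x\rangle\ge-B$ for all $x$.
\item[e)] If $1\le t\le N$ and $|x_j|<\tau$ for all $j\ge t$, then $\bar f(x)=\bar f(x_{\le t})$.
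\end{itemize}
\end{lemma}

\begin{proof}
Fix $x$, and put $s=s(\psi(x))$ and $I=\{i:P_i(x)<1\}$. For $i\notin I$ we have $\psi_i(x)=x_i$, $\psi_i'(x)=e_i$ and $\psi_i''(x)=0$. Let $k=\min I-1$, or $k=N$ if $I$ is empty. As $q(2)>1$, we have $k\ge1$. From \eqref{q_prop} and \eqref{def_psi},
\begin{equation}\label{small}
|x_i|\le\tfrac1{25}\ \ (i\in I),\qquad
\|x_{>k}\|\le\Lambda+2\tau\sqrt N\le2\Lambda,\qquad
q(x_k)<1\ \mbox{ if }k<N .
\end{equation}

For part a), the first two claims are inherited from $\bar g$. Since $0\le\phi\le1$, we have $\|\psi(x)-x\|\le\|x_{>k}\|\le2\Lambda$. The third claim follows because $\bar g$ is $6\Lambda$-Lipschitz.

For part b), observe that $x_k\le2$, by \eqref{small} if $k<N$ and by assumption otherwise. Hence Lemma~\ref{lem_chain} applies at $y=\psi(x)$ and gives $\|s_{\le k}\|\ge1/2$. Consider the first $k$ coordinates of $\bar f'(x)=-\sum_is_i\psi_i'(x)$. The indices $i\le k$ contribute $-s_{\le k}$, and the indices $i\ge k+2$ contribute nothing. The index $k+1$, if present, affects only coordinate $k$, by at most
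\[
|s_{k+1}x_{k+1}\phi'(P_{k+1})q'(x_k)|\le\tfrac1{25}\cdot3\cdot2<\tfrac14 .
\]

For part c), let $v$ be a unit vector and let dots denote derivatives at $x$ along $v$. For $i\in I$ put $Q_i=v_{i-1}^2+2500v_i^2+\Lambda^{-2}\sum_{j\ge i}v_j^2$. By \eqref{q_prop} and the Cauchy--Schwarz inequality, $|\dot P_i|\le2\sqrt{P_iQ_i}\le2\sqrt{Q_i}$ and $|\ddot P_i|\le2Q_i$. Consequently,
\[
|\dot\psi_i-v_i\phi(P_i)|\le6|x_i|\sqrt{Q_i},\qquad
|\ddot\psi_i|\le12|v_i|\sqrt{Q_i}+30|x_i|Q_i\qquad(i\in I).
\]
Restricted to $I$, both $x$ and $s$ have entries of size at most $1$ and norm at most $6\Lambda$. Hence each of $\sum_{i\in I}x_i^2Q_i$ and $\sum_{i\in I}s_i^2Q_i$ is at most $1+2500+36\le51^2$, and so
\[
\|\dot\psi\|\le1+6\cdot51=307,\qquad|\langle s,\ddot\psi\rangle|\le12\cdot51+30\cdot51^2=78642 .
\]
The first bound gives $\|\bar f'(x)\|\le307\cdot6\Lambda\le G$. Writing $D\psi$ for the Jacobian, we also have
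\[
\bar f'(x)-\bar f'(y)=D\psi(y)^T[s(\psi(y))-s]+[D\psi(y)-D\psi(x)]^Ts .
\]
Therefore $\limsup_{y\to x}\|\bar f'(y)-\bar f'(x)\|/\|y-x\|\le307^2+78642<1.8\cdot10^5$. Since this holds at every $x$, it is a global Lipschitz bound.

For part d), write
\[
\langle\bar f'(x),x\rangle=\langle\bar g'(\psi(x)),\psi(x)\rangle-\sum_{i\in I}s_ix_i\phi'(P_i)\langle P_i'(x),x\rangle .
\]
By convexity, the first term is at least $\bar g(\psi(x))-\bar g(0)\ge-3N$. For $i\in I$, every coordinate occurring in $P_i$ has size at most $2\Lambda$, so the sum is bounded in terms of $N$.

For part e), the assumption gives $q(x_j)=0$ for $j\ge t$. Thus $P_i(x)=P_i(x_{\le t})$ for all $i$, and this value is zero for $i>t$. Hence $\psi(x)=\psi(x_{\le t})$.
\end{proof}

\subsection{Randomized methods}

A random rotation hides coordinates only from queries of bounded norm. The usual remedy \cite{CDHS1} composes the function with a map onto a ball, which would destroy \eqref{near}. We take a smoothed maximum with a radial function instead.

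\begin{theorem}\label{thm_lower}
Let $L_0:=2\cdot10^5$. For every $N\ge1$ and $\delta\in(0,1)$ there are a dimension $n$ and a random function $F:\R^n\to\R$ such that the following hold.
\begin{itemize}
\item[a)] Every realization of $F$ belongs to $\cF(L_0,3N,24\Lambda^2)$ and satisfies $\|F'\|\le2G$.
\item[b)] For any randomized method, with probability at least $1-\delta$, each of its first $N$ queries $z$ satisfies $\|F'(z)\|>1/16$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $U=[u_1,\ldots,u_N]$ be uniformly distributed among the $n\times N$ matrices with orthonormal columns. Put $R=\max\{2G,32B\}$ and $r(z)=2G(\|z\|-R)-3N$. Let $\chi$ be the convex function with $\chi(0)=0$ and $\chi'(t)=\min\{1,t_+/(9G^2)\}$. Define
\[
\mathcal M(a,b):=a+\chi(b-a),\qquad F(z):=\mathcal M\big(\bar f(U^Tz),r(z)\big).
\]
Since $-3N\le\bar f(U^Tz)\le G\|z\|$, we have $F(z)=\bar f(U^Tz)$ for $\|z\|\le R$, and
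\begin{equation}\label{outside}
F(z)=r(z)-\tfrac92G^2\qquad\mbox{for }\|z\|\ge\bar R:=2R+9G+3N/G .
\end{equation}
Moreover,
\begin{equation}\label{gradF}
F'(z)=(1-\theta)U\bar f'(U^Tz)+\theta r'(z),\qquad\theta:=\chi'\big(r(z)-\bar f(U^Tz)\big)\in[0,1],
\end{equation}
where the last term is absent for $\|z\|\le R$.

We start with part a). Clearly $F(0)\le0$, $F\ge-3N$ and $\|F'\|\le2G$. The weight $\theta$ is $1/(3G)$-Lipschitz in $z$, the two vectors averaged in \eqref{gradF} differ by at most $3G$, and $\|r''(z)\|\le1$ for $\|z\|\ge R$. Hence $F'$ is Lipschitz continuous with constant $1.8\cdot10^5+1\le L_0$. The function $\mathcal M$ is convex, nondecreasing in each argument, and $1$-Lipschitz in the first. Therefore $\mathcal M(\bar g(U^Tz),r(z))$ is convex in $z$ and lies within $12\Lambda^2$ of $F$. Subtracting $12\Lambda^2$ from it gives \eqref{near} with $\rho=24\Lambda^2$.

Turning to part b), we claim that
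\begin{equation}\label{large}
\|F'(z)\|>\tfrac1{16}\qquad\mbox{if }\|z\|>\bar R\ \mbox{ or }\ \langle u_N,z\rangle\le2 .
\end{equation}
The first case follows from \eqref{outside}. In the second, suppose that $\|F'(z)\|\le1/16$. If $\theta>0$, then $\|z\|>R$. Taking the inner product of \eqref{gradF} with $z/\|z\|$ and using Lemma~\ref{lem_f}.d), we get $2G\theta\le1/16+B/R\le3/32$. This inequality also holds if $\theta=0$. Lemma~\ref{lem_f}.b) now gives $\|F'(z)\|\ge(1-\theta)/4-3/32>1/16$, a contradiction.

By conditioning on its random seed, we may assume that the method is deterministic. Let $F^t$ be defined like $F$, but with $u_{t+1},\ldots,u_N$ replaced by zero. Consider the simulated run in which the $t$th query $z^t$ is answered from $F^t$. Then $z^t$ depends only on $u_1,\ldots,u_{t-1}$. Given these columns, each $u_j$ with $j\ge t$ is uniform on the unit sphere of their orthogonal complement, so the conditional expectation of $\langle u_j,z^t\rangle^2$ is at most $\|z^t\|^2/(n-N)$. By Markov's inequality and a union bound, the event
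\begin{equation}\label{event}
|\langle u_j,z^t\rangle|<\tau\qquad\mbox{for all }t\le j\le N\mbox{ with }\|z^t\|\le\bar R
\end{equation}
fails with probability at most $N^2\bar R^2/[\tau^2(n-N)]$. This is at most $\delta$ for large $n$. On the event \eqref{event}, Lemma~\ref{lem_f}.e) and \eqref{outside}, which holds for $F^t$ as well, show that $F=F^t$ near $z^t$. By induction, the simulated and actual runs then coincide for $N$ queries, and \eqref{large} applies to each of them.
\end{proof}

\begin{corollary}\label{cor_lower}
Let $C_0:=768L_0$ and suppose that $\mu\ge8C_0\ln^2\kappa$. If a randomized method finds an $\epsilon$-stationary point of every $f\in\cF(L,\Delta,\rho)$ with probability at least $1/2$ within a fixed budget of queries, then this budget exceeds $\kappa/C_0$.
\end{corollary}

\begin{proof}
Let $N=\lfloor\kappa/C_0\rfloor$. We may assume that $N\ge1$, in which case $\Lambda\le\ln\kappa$. Take $F$ from Theorem~\ref{thm_lower} with $\delta=1/4$, and put
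\begin{equation}\label{scale}
f(z)=16\epsilon\xi\,F(z/\xi)
\end{equation}
with $\xi=16\epsilon L_0/L$. Then $f'(z)=16\epsilon F'(z/\xi)$, so \eqref{smooth} holds. Function values are multiplied by $C_0\epsilon^2/(3L)$. Hence the gap of $f$ is at most $C_0N\epsilon^2/L\le\Delta$, and \eqref{near} holds because $8C_0\Lambda^2\epsilon^2/L\le\rho$. By Theorem~\ref{thm_lower}.b), there is a realization on which $N$ queries succeed with probability at most $1/4$.
\end{proof}

Two consequences deserve mention. First, no method has complexity $\cO(\kappa^a(1+\mu)^b)$ with $a<1$, however large $b$ may be. This remains true if a query reveals $f$ on an arbitrarily small neighborhood of the point, since the proof matches $F$ and $F^t$ locally.

Second, the difficulty is caused by not knowing the decomposition. Suppose that $g$ is $L$-smooth, as it is in our instance by the argument for Theorem~\ref{thm_lower}.a), and that it has its own oracle. The method of \cite{KF} finds $x$ with $\|g'(x)\|\le\epsilon/4$ in $\cO(\sqrt{\kappa+\mu})$ queries. From $x$, take normalized gradient steps of length $\epsilon/L$ on $f$. As long as no $\epsilon$-stationary point is met, $t$ steps lower $f$ by at least $t\epsilon^2/(2L)$. By \eqref{near} they lower it by at most $\rho+t\epsilon^2/(4L)$, so $t\le4\mu$. For $\mu=8C_0\ln^2\kappa$, access to the two summands thus reduces the complexity from $\Theta(\kappa)$ to $\cO(\sqrt\kappa)$.

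\section{Extrapolated local search method}\label{sec_ELS}

We now show that the condition on $\mu$ in Corollary~\ref{cor_lower} has the right order. The only consequence of \eqref{near} that we need is the following.

\begin{lemma}\label{lem_cut}
For any $y\in\R^n$ and $s\in\partial g(y)$ we have $\|s-f'(y)\|\le\sqrt{2L\rho}$ and
\begin{equation}\label{cut}
f(x)\ge f(y)-\rho+\langle s,x-y\rangle\qquad\forall x\in\R^n .
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{cut} follows from \eqref{near} and the convexity of $g$. Put $e=s-f'(y)$. Comparing \eqref{cut} with \eqref{quad} at $x=y+e/L$ gives $\|e\|^2/L-\rho\le\|e\|^2/(2L)$.
\end{proof}

For large $\mu$ the error $\sqrt{2L\rho}$ far exceeds $\epsilon$, and $-f'(y)$ may point uphill for $g$. A local search with $T\ge8\mu$ steps, however, lowers $f$ by much more than $\rho$, so its total displacement points downhill for $g$. We extrapolate these displacements with long-memory weights. For $\alpha\in(0,1)$, let
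\[
b_0:=1,\qquad b_j:=(1-\alpha/j)b_{j-1},\qquad w_j:=b_{j-1}-b_j=\alpha b_{j-1}/j\qquad(j\ge1).
\]
Both sequences are positive and decreasing, and $w_1=\alpha$. The inequality $1-t\le e^{-t}$ and the binomial series give
\begin{equation}\label{weights}
b_{j-1}\le j^{-\alpha}\qquad\mbox{and}\qquad1-\sum_{j\ge1}w_jz^j=(1-z)^\alpha\quad(z\in\mathbb C,\ |z|\le1).
\end{equation}

\begin{algorithm}[H]
\caption{The extrapolated local search (ELS) algorithm}\label{alg_ELS}
\begin{algorithmic}
\STATE Input: $L$ and $\epsilon$.
\STATE 0. Set $p=0$, $T=4$ and $K=1$.
\STATE 1. Start a phase with $\alpha=1/(50\sqrt T)$, $x_0=p$ and $k=1$.
\STATE 2. Set $y_k=x_{k-1}+\sum_{j=1}^{k-1}w_j(x_{k-j}-x_{k-j-1})$.
\STATE 3. Starting at $y_k$, take $T$ steps $z\leftarrow z-f'(z)/L$ and call the result $x_k$. Terminate as soon as a gradient of norm at most $\epsilon$ is found.
\STATE 4. If
\begin{equation}\label{test}
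f(x_k)\le f(x_0)-kTK^\alpha\epsilon^2/(8L),
\end{equation}
the phase \emph{succeeds}: set $p\leftarrow x_k$ and $K\leftarrow K+k$, and go to step 1.
\STATE 5. If $k<K$, increase $k$ by one and go to step 2. Otherwise the phase \emph{fails}: set $T\leftarrow4T$ and $K\leftarrow1$, and go to step 1.
\end{algorithmic}
\end{algorithm}

Several ingredients of this method have precedents. The combination of local search, extrapolation and monotone acceptance follows \cite{GLZ}, and treating a lack of progress as evidence of nonconvexity follows \cite{CDHS4}. The $w_j$ are the Gr\"unwald--Letnikov weights of a fractional difference; see \cite{LLK} for a recent gradient method with fractional memory. The analysis below is an instance of the multiplier technique of Zames and Falb \cite{ZF}, which was applied to optimization algorithms in \cite{LRP}. Its key point is that the forward and backward differences of small order $\alpha$ nearly coincide.

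\begin{lemma}\label{lem_fourier}
Let $\pi\alpha\le1$, and let $v_k\in\R^n$, $k\in\mathbb Z$, vanish unless $1\le k\le K$. Put
\[
d_k=v_k-\sum_{j\ge1}w_jv_{k-j},\qquad\tilde d_k=v_k-\sum_{j\ge1}w_jv_{k+j}.
\]
Then $\sum_{k=1}^K\|\tilde d_k-d_k\|^2\le\pi^2\alpha^2\sum_{k=1}^K\|d_k\|^2$.
\end{lemma}

\begin{proof}
By \eqref{weights}, the Fourier transforms of $d$ and $\tilde d$ are that of $v$ multiplied by $W=(1-e^{i\omega})^\alpha$ and by $\overline W$, respectively. As $1-e^{i\omega}$ has nonnegative real part, $|\arg W|\le\pi\alpha/2$, and hence $|\overline W-W|\le\pi\alpha|W|$. Parseval's identity gives the asserted inequality with both sums taken over $\mathbb Z$. For $k\le0$ we have $d_k=0$, and for $k>K$ we have $\tilde d_k=0$. In both cases $\|\tilde d_k-d_k\|^2\ge\pi^2\alpha^2\|d_k\|^2$, so these indices may be removed from both sides.
\end{proof}

\begin{lemma}\label{lem_phase}
A phase of Algorithm~\ref{alg_ELS} with $T\ge8\mu$ cannot fail.
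\end{lemma}

\begin{proof}
Suppose that it fails. Put $x_k=x_0$ for $k<0$ and $x_k=x_K$ for $k>K$, and let $v_k=x_k-x_{k-1}$ and $\delta_k=f(x_{k-1})-f(x_k)$. By step 2, the vectors $d_k$ of Lemma~\ref{lem_fourier} equal $x_k-y_k$ for $1\le k\le K$.

Let $E_k$ be the sum of $\|f'(z)\|^2/L$ over the $T$ steps of the $k$th local search, and let $E=\sum_{k=1}^KE_k$. From \eqref{quad}, the Cauchy--Schwarz inequality and the absence of termination,
\[
f(x_k)\le f(y_k)-\frac{E_k}2,\qquad\|d_k\|^2\le\frac{TE_k}L,\qquad E_k\ge\frac{T\epsilon^2}L\ge\max\Big\{\frac{4\epsilon^2}L,\,8\rho\Big\}.
\]
Choose $s_k\in\partial g(y_k)$. Lemma~\ref{lem_cut} yields
\begin{equation}\label{s_bound}
\|s_k\|\le\|f'(y_k)\|+\max\{\epsilon,\sqrt{2L\rho}\}\le\tfrac32\sqrt{LE_k}
\end{equation}
and
\begin{equation}\label{cut2}
f(x)-f(x_k)\ge\tfrac38E_k+\langle s_k,x-x_k+d_k\rangle\qquad\forall x\in\R^n .
\end{equation}
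Add \eqref{cut2} at $x=x_{k-1}$ with weight $1$ and at $x=x_{k+j}$, $j\ge1$, with weights $w_j-w_{j+1}$. The latter weights are nonnegative and sum to $\alpha$. Summation by parts gives
\[
\delta_k-\sum_{j\ge1}w_j\delta_{k+j}\ge\tfrac38E_k+\langle s_k,(1+\alpha)d_k-\tilde d_k\rangle .
\]
Now sum over $1\le k\le K$. The coefficient of $\delta_k$ on the left becomes $1-\sum_{j<k}w_j=b_{k-1}$. Using Lemma~\ref{lem_fourier}, we obtain
\begin{align}
\sum_{k=1}^Kb_{k-1}\delta_k
&\ge\tfrac38E-(1+\pi)\alpha\Big(\sum_{k=1}^K\|s_k\|^2\Big)^{1/2}\Big(\sum_{k=1}^K\|d_k\|^2\Big)^{1/2}\nonumber\\
&\ge\Big(\tfrac38-\tfrac32(1+\pi)\alpha\sqrt T\Big)E\ \ge\ \frac E4\ \ge\ \frac{KT\epsilon^2}{4L}.\label{weighted}
\end{align}
On the other hand, failure of \eqref{test} means that $\sum_{i=1}^k\delta_i<k\sigma$ for every $k\le K$, where $\sigma=TK^\alpha\epsilon^2/(8L)$. Since $\{b_k\}$ is positive and decreasing, another summation by parts and \eqref{weights} give
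\[
\sum_{k=1}^Kb_{k-1}\delta_k<\sigma\sum_{k=1}^Kb_{k-1}\le2\sigma K^{1-\alpha}=\frac{KT\epsilon^2}{4L},
\]
which contradicts \eqref{weighted}.
\end{proof}

\begin{theorem}\label{thm_ELS}
Suppose that \eqref{smooth} holds and $f(0)-f^*\le\Delta$.
\begin{itemize}
\item[a)] Algorithm~\ref{alg_ELS} finds an $\epsilon$-stationary point with at most $4+70\kappa$ gradient evaluations.
\item[b)] If \eqref{near} also holds, the number of gradient evaluations is at most
\begin{equation}\label{ELS_bound}
4+140\,\kappa^{1-\frac1{306\sqrt{1+\mu}}} .
\end{equation}
\end{itemize}
The number of function evaluations obeys the same bounds.
\end{theorem}

\begin{proof}
Call the phases that share a value of $T$ a stage. Let $t_T$ be the total number of iterations in the successful phases of the stage, and let $\kappa_T\epsilon^2/L$ be the decrease of $f(p)$ during it. Then $\sum_T\kappa_T\le\kappa$. A phase with parameter $K$ starts at the $K$th iteration of its stage and has at most $K$ iterations. So the $i$th iteration of the stage belongs to a phase with $K\ge i/2$, and \eqref{test} implies
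\[
\kappa_T\ge\frac T8\sum_{i=1}^{t_T}(i/2)^\alpha\ge\frac{T\,t_T^{1+\alpha}}{8\cdot2^\alpha(1+\alpha)}\ge\frac{T\,t_T^{1+\alpha}}9 .
\]
Since $T^\alpha=\exp(\ln T/(50\sqrt T))\le10/9$, we conclude that
\begin{equation}\label{stage}
Tt_T\le(Tt_T)^{1+\alpha}\le10\kappa_T .
\end{equation}

The first phase of a stage consists of $T$ plain gradient steps, so it succeeds unless the algorithm terminates. Thus only a final stage can have $t_T=0$, and \eqref{stage} shows that the run is finite. A stage with $t_T\ge1$ uses at most $T(2t_T+1)\le3Tt_T$ gradients. A stage with $t_T=0$ uses at most $T$, and either $T=4$ or $T\le4T't_{T'}$, where $T'=T/4$ belongs to the preceding stage. The total is therefore at most $4+7\sum_TTt_T$. Together with \eqref{stage}, this proves part a).

For part b), write $T=4^j$ and let $J$ be the least positive integer with $4^J\ge8\mu$. Then $2^J\le6\sqrt{1+\mu}$, and Lemma~\ref{lem_phase} shows that $j\le J$ in every stage. Put $\zeta=\kappa^{-2^{-J}/51}<1$. Since $1/(1+\alpha)\le1-2^{-j}/51$, relation \eqref{stage} gives $Tt_T\le10\kappa\,\zeta^{2^{J-j}}$. Hence
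\[
\sum_TTt_T\le10\kappa\min\Big\{1,\frac\zeta{1-\zeta}\Big\}\le20\kappa\zeta,
\]
and \eqref{ELS_bound} follows. Finally, apart from $f(0)$, the method computes one function value per completed local search.
\end{proof}

The power of $\kappa$ in \eqref{ELS_bound} equals $\kappa\exp(-\ln\kappa/(306\sqrt{1+\mu}))$. Combining this with Corollary~\ref{cor_lower} answers the question in the title.

\begin{corollary}\label{cor_threshold}
As $\kappa\to\infty$, the deterministic and the randomized complexity of finding an $\epsilon$-stationary point on $\cF(L,\Delta,\rho)$ are both
\begin{itemize}
\item[a)] $\Theta(\kappa)$, if $\rho\ge8C_0(\epsilon^2/L)\ln^2\kappa$;
\item[b)] $o(\kappa)$, if $\rho=o\big((\epsilon^2/L)\ln^2\kappa\big)$.
\end{itemize}
\end{corollary}

Both arguments also apply to the weakly smooth functions considered in \cite{GLZ}.

\begin{corollary}\label{cor_holder}
Replace \eqref{smooth} by $\|f'(y)-f'(x)\|\le H\|y-x\|^\nu$, where $\nu\in(0,1]$. Define $\kappa$ and $\mu$ by \eqref{params} with $L:=(2H)^{1/\nu}\epsilon^{1-1/\nu}$.
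\begin{itemize}
\item[a)] The conclusions of Theorem~\ref{thm_ELS} remain valid.
\item[b)] There is a constant $C_\nu$ such that, if $\mu\ge C_\nu(\ln\kappa)^{(1+\nu)/\nu}$, every randomized method needs at least $\kappa/[C_\nu(\ln\kappa)^{(1-\nu)/\nu}]$ queries, in the sense of Corollary~\ref{cor_lower}.
\end{itemize}
\end{corollary}

\begin{proof}
We have $Ht^{1+\nu}\le Lt^2/2$ for $t\ge\epsilon/L$, so \eqref{quad} holds whenever $\|y-x\|\ge\epsilon/L$. This covers every gradient step of Algorithm~\ref{alg_ELS}. It also covers the proof of Lemma~\ref{lem_cut} when $\|e\|\ge\epsilon$, so \eqref{s_bound} is still valid. Smoothness was used nowhere else, which proves part a).

For part b), put $H_0=L_0(\ln\kappa)^{1-\nu}$, $A=16(32H_0)^{1/\nu}$ and $N=\lfloor\kappa/(3A)\rfloor$. We may assume $N\ge1$, so that $\Lambda\le\ln\kappa$. By Theorem~\ref{thm_lower}.a),
\[
\|F'(y)-F'(x)\|\le\min\{L_0\|y-x\|,4G\}\le H_0\|y-x\|^\nu .
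\]
Use \eqref{scale} with $\xi=(16\epsilon H_0/H)^{1/\nu}$. The H\"older constant becomes $H$, and values are multiplied by $A\epsilon^2/L$. The gap is then at most $\Delta$, and \eqref{near} holds if $\mu\ge24A\ln^2\kappa$. Theorem~\ref{thm_lower}.b) shows that more than $\kappa/(3A)$ queries are needed.
\end{proof}

Here $\kappa=(2H)^{1/\nu}\Delta/\epsilon^{(1+\nu)/\nu}$, whose dependence on the accuracy agrees with the nonconvex rate in \cite{GLZ}, where $\epsilon$ denotes the squared gradient norm. Part b) shows that this exponent cannot be improved even when $\rho$ is of order $\epsilon^{(1+\nu)/\nu}$ up to logarithms.

\section{Accelerated gradient method on shrinking balls}\label{sec_ball}

It remains to locate the other end of the transition. Throughout this section $\eta:=\sqrt{2L\rho}=\epsilon\sqrt{2\mu}$. Given a ball $\cB(p,r)$, we use the following form of Nesterov's accelerated gradient (AG) method, taken from \cite{GLZ}. Start at $x_0=x_0^{ag}=p$, let $\alpha_k=2/(k+1)$ and $\lambda_k=k/(2L)$, and set
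\begin{equation}\label{AG}
\begin{aligned}
x_k^{md}&=(1-\alpha_k)x^{ag}_{k-1}+\alpha_kx_{k-1},\\
x_k&=\Pi_{\cB(p,r)}\big(x_{k-1}-\lambda_kf'(x_k^{md})\big),\\
x_k^{ag}&=(1-\alpha_k)x^{ag}_{k-1}+\alpha_kx_k,
\end{aligned}
\end{equation}
where $\Pi$ is the Euclidean projection. As in d'Aspremont's analysis of approximate gradients \cite{dA}, the errors do not accumulate.

\begin{lemma}\label{lem_AG}
For every $k\ge1$ and $x\in\cB(p,r)$ we have $f(x_k^{ag})-f(x)\le2Lr^2/k^2+8\eta r$.
\end{lemma}

\begin{proof}
Let $\ell_k$ be the linearization of $f$ at $x_k^{md}$. For any $y$, put $t=\|y-x_k^{md}\|$. By \eqref{quad} and Lemma~\ref{lem_cut},
\begin{equation}\label{lin_err}
\ell_k(y)-f(y)\le\min\{Lt^2/2,\ \rho+\eta t\}\le2\eta t,
\end{equation}
where the first term of the minimum is used for $t\le4\eta/L$ and the second otherwise. Since $L\alpha_k\lambda_k\le1$, relation \eqref{quad} and the optimality condition for the projection give
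\begin{align*}
f(x_k^{ag})&\le(1-\alpha_k)\ell_k(x^{ag}_{k-1})+\alpha_k\Big[\ell_k(x_k)+\frac{\|x_k-x_{k-1}\|^2}{2\lambda_k}\Big]\\
&\le(1-\alpha_k)\ell_k(x^{ag}_{k-1})+\alpha_k\ell_k(x)+\frac{2L}{k(k+1)}\big[\|x_{k-1}-x\|^2-\|x_k-x\|^2\big].
\end{align*}
We have $\|x^{ag}_{k-1}-x_k^{md}\|\le2r\alpha_k$ and $\|x-x_k^{md}\|\le2r$. By \eqref{lin_err}, replacing $\ell_k$ with $f$ in the last line thus costs at most $8\eta r\alpha_k$. Hence $\omega_k:=f(x_k^{ag})-f(x)-8\eta r$ satisfies
\[
k(k+1)\omega_k\le(k-1)k\,\omega_{k-1}+2L\big[\|x_{k-1}-x\|^2-\|x_k-x\|^2\big],
\]
and summing these inequalities finishes the proof.
\end{proof}

We apply \eqref{AG} at a sequence of decreasing scales, in the spirit of accumulative regularization \cite{LOZ} and of trapping methods \cite{BM}. Each scale adds $\cO(\eta)$ to the final gradient norm, so only $\cO(1/\sqrt\mu)$ scales can be used. For $\sqrt\mu\le1/46$, define
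\[
J_0=\Big\lfloor\frac1{46\sqrt\mu}\Big\rfloor,\qquad M=\max\big\{4,\lceil(8\kappa)^{1/J_0}\rceil\big\},\qquad J=\lceil\log_M(8\kappa)\rceil\le J_0,
\]
with $J_0=\infty$ if $\mu=0$.

\begin{algorithm}[H]
\caption{The shrinking-ball accelerated gradient algorithm}\label{alg_ball}
\begin{algorithmic}
\STATE Input: $L$, $\Delta$, $\rho$ and $\epsilon$.
\STATE 0. Set $p=0$, $r_0=4\Delta/\epsilon$, $\sigma_0=\epsilon/4$ and $j=1$.
\STATE 1. Set $r_j=r_{j-1}/M$, $\gamma_j=2^{-j-2}\epsilon$ and $\sigma_j=\sigma_{j-1}+\gamma_j+8\eta$.
\STATE 2. Run \eqref{AG} on $\cB(p,r_j)$ for $k=\lceil\sqrt{2Lr_j/\gamma_j}\,\rceil$ iterations and set $p^+=x_k^{ag}$.
\STATE 3. If $f(p^+)<f(p)-\sigma_{j-1}r_j$, set $p\leftarrow p^+$ and go to step 2.
\STATE 4. If $j=J$, return $p$. Otherwise increase $j$ by one and go to step 1.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_ball}
Let $f\in\cF(L,\Delta,\rho)$ and $\sqrt\mu\le1/46$.
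\begin{itemize}
\item[a)] Algorithm~\ref{alg_ball} returns an $\epsilon$-stationary point.
\item[b)] It makes $\cO(\kappa^{1/2+46\sqrt\mu})$ queries.
\end{itemize}
\end{theorem}

\begin{proof}
We show by induction that step 2 is executed at most $M$ times for each $j\ge1$, and that the final center $p_j$ at scale $j$ satisfies
\begin{equation}\label{inv}
f(x)\ge f(p_j)-\sigma_jr_j\qquad\forall x\in\cB(p_j,r_j).
\end{equation}
For $j=0$ and $p_0=0$ this holds because $\sigma_0r_0=\Delta$. At scale $j$, a sequence of $M$ accepted moves would stay in $\cB(p_{j-1},r_{j-1})$ and lower $f$ by more than $\sigma_{j-1}r_{j-1}$, contrary to the induction hypothesis. So one of the first $M$ moves is rejected. At that moment $f(p^+)\ge f(p_j)-\sigma_{j-1}r_j$, while Lemma~\ref{lem_AG} gives $f(x)\ge f(p^+)-(\gamma_j+8\eta)r_j$ on $\cB(p_j,r_j)$. This proves \eqref{inv}.

Apply \eqref{inv} with $j=J$ to the point at distance $r_J$ from $p_J$ along the negative gradient. By \eqref{quad},
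\[
\|f'(p_J)\|\le\sigma_J+\frac{Lr_J}2\le\frac\epsilon2+8\eta J+\frac{2\kappa\epsilon}{M^J}\le\frac\epsilon2+\frac{8\sqrt2}{46}\,\epsilon+\frac\epsilon4\le\epsilon,
\]
which is part a).

Since $2Lr_j/\gamma_j=32\kappa(2/M)^j$ and $M\ge4$, the number of queries is at most
\[
2+M\sum_{j=1}^J\Big[\sqrt{32\kappa}\,(2/M)^{j/2}+2\Big]=\cO\big(\sqrt{\kappa M}+MJ\big).
\]
If $J=1$, we use $M\le9\kappa$. If $J\ge2$, we use $4^{J-2}M\le M^{J-1}<8\kappa$. In both cases $MJ^2\le32\kappa$, so $MJ=\cO(\sqrt{\kappa M})$. Finally, $1/J_0\le92\sqrt\mu$ gives $\sqrt M\le2(8\kappa)^{46\sqrt\mu}\le16\kappa^{46\sqrt\mu}$, and part b) follows.
\end{proof}

For $\sqrt\mu>1/46$, gradient descent already meets the bound in part b). That bound therefore holds for all $\mu$, and it is $\cO(\sqrt\kappa)$ when $\mu=\cO(1/\ln^2\kappa)$. In this range it is optimal among deterministic methods, by the $\Omega(\sqrt\kappa)$ lower bound of \cite{CDHS2} for convex functions.

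The results can also be read with the function class fixed and the accuracy varying. Let $\Delta/\rho$ be large, put $\ell=\ln(\Delta/\rho)$, and let $C$ be a large absolute constant. At $\epsilon=C\ell\sqrt{L\rho}$ the deterministic complexity is $\Theta(\ell^{-1}\sqrt{\Delta/\rho})$. At $\epsilon=\sqrt{L\rho}/(C\ell)$ it is $\Theta(\ell^2\Delta/\rho)$. A polylogarithmic gain in accuracy thus more than squares the cost.

\section{Concluding Remarks}\label{sec_concl}

Uniform closeness to a convex function allows an improvement over gradient descent when $\rho$ is of smaller order than $(\epsilon^2/L)\ln^2(L\Delta/\epsilon^2)$, and allows none once $\rho$ exceeds a constant multiple of this quantity. For objectives made of a convex term and a bounded nonconvex term, a better dimension-free guarantee at high accuracy must therefore use more information, such as separate access to the terms or a bound on the negative curvature.

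We have not determined the complexity inside the window $\ln^{-2}\kappa\ll\mu\ll\ln^2\kappa$. For constant $\mu$, our bounds show that the exponent of $\kappa$ is below one, and that it is at most $1/2+\cO(\sqrt\mu)$ as $\mu\to0$. We do not know whether it ever exceeds $1/2$. The numerical constants and the dimension of the hard instance have not been optimized.

\end{document}
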